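\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Er}{\mathcal E}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{The Mallat--Zeitouni Conjecture for Well-Conditioned Signals in High Dimensions
and Comparison of Sums of Top Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of sparse recovery is governed by how well a signal is approximated by its $k$ largest coefficients,
and this depends on the basis.
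Mallat and Zeitouni conjectured that for a centered Gaussian signal in $\R^N$
the mean squared error is smallest in the Karhunen--Lo\`eve basis.
The conjecture is known for $k=1$, and in general up to a constant factor.
In this paper it is proved, with no loss and for every $k$ and every orthonormal basis,
whenever $N$ is sufficiently large in terms of the condition number of the covariance.
If $k$ is at least a fixed fraction of $N$, only the ratio of the geometric mean of the eigenvalues
to the smallest eigenvalue needs to be bounded, which covers power-law spectra.
The case $k=N-1$ is settled for every covariance.
With no assumption on the dimension or the spectrum,
we show that $k+2$ Karhunen--Lo\`eve coefficients are at least as good as $k$ coefficients in any orthonormal basis.
This follows from an interlacing inequality for sums of top order statistics.
The exact conjecture for arbitrary dimension and spectrum remains open.
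\end{abstract}

\section{Introduction}
Compressed sensing recovers a signal from few linear measurements,
provided that the signal is nearly sparse in some basis.
If $\vect z\in\R^N$ is the vector of coefficients, the standard guarantees \cite{FR} bound the recovery error in terms of
\[
\sigma_k(\vect z)_p=\inf_{\|\vect z'\|_0\le k}\|\vect z-\vect z'\|_p .
\]
The quantity $\sigma_k(\vect z)_2^2$ is the total energy of $\vect z$
minus the sum of the top $k$ order statistics of $z_1^2,\ldots,z_N^2$.
The same sum controls the upper and lower bounds of Li, Xu and Gu \cite{LXG} on RIP constants of Gaussian matrices.
They estimated it for i.i.d.\ Gaussian entries and proposed it as a subject of independent interest.

The coefficients of a Gaussian signal are correlated in almost every basis,
so it is natural to ask what correlation does to this sum.
Equivalently, in which basis is a Gaussian signal most compressible?
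If the $k$ retained positions are fixed in advance,
the answer is the Karhunen--Lo\`eve (KL) basis, that is, the eigenbasis of the covariance \cite{Mallat}.
Mallat and Zeitouni \cite{MZ} conjectured that the answer is the same
when the positions are chosen after the signal is seen.
Litvak and Tikhomirov \cite{LT} proved this up to a universal multiplicative constant.

In this paper we prove the exact conjecture for covariances of bounded condition number in all sufficiently high dimensions.
When $k$ is proportional to $N$, we prove it for a wider class that includes power-law spectra.
No restriction is placed on the competing orthonormal basis.
An asymptotic formula for the error would not suffice here,
because bases near the KL basis have errors arbitrarily close to the optimal one.
We therefore replace the coefficients one at a time by independent variables,
and show that no replacement increases the error.

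We also sharpen the comparison made in \cite{LXG} between the top-$k$ sum and its fixed-threshold counterpart.
We show that the two differ in mean by at most two order statistics, even when the variances are unequal.
It follows that the conjecture holds for every covariance if the KL basis is granted two extra coefficients.

\subsection{Notations}
Bold letters denote vectors and matrices, and $\Pb$, $\E$, $\V$ denote probability, expectation and variance.
The variables $g,g_1,g_2,\ldots$ are standard Gaussian and independent of everything else.
Their density is $\varphi$, and $q(t)=\Pb(|g|>t)$.
We write $m=N-k$ and $M_{\vect z}(r)=\#\{i:|z_i|\le r\}$.
For a random vector $\vect z$, put $\Er_k(\vect z)=\E\,\sigma_k(\vect z)_2^2$.
For a positive vector $\vect d$, put $\Er_k[\vect d]=\Er_k((\sqrt{d_i}\,g_i)_i)$.
We use the functions
\[
\chi(x,r)=\E(r^2-xg^2)_+,\qquad \psi(x,r)=\E(xg^2-r^2)_+=\chi(x,r)+x-r^2 .
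\]
Differentiation gives
\begin{equation}\label{eq:der}
-\partial_x\chi=\E\big[g^2;\,|g|\le r/\sqrt x\big],\qquad
\partial_x^2\chi=\partial_x^2\psi=r^3x^{-5/2}\varphi(r/\sqrt x).
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Organization}
Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work.
Sections \ref{sec:proof}, \ref{sec:mmatrix} and \ref{sec:order} contain the proofs.
Section \ref{sec:disc} discusses the remaining cases and Section \ref{sec:concl} concludes.
The published results that we use are stated in Section \ref{app:tool}.

\section{Main Results}\label{sec:main}
Let $\vect x\in\R^N$ have independent centered Gaussian entries with variances $\lambda_1\ge\dots\ge\lambda_N>0$.
These are the KL coefficients of the signal.
Its coefficients in another orthonormal basis are $\vect y=\vect U\vect x$, with $\vect U$ orthogonal.
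We denote the covariance of $\vect y$ by $\Sig$, and always take $1\le k\le N-1$.
The Mallat--Zeitouni conjecture asserts that
\begin{equation}\label{eq:MZ}
\Er_k(\vect x)\le\Er_k(\vect y).
\end{equation}

\begin{defi}
The condition number and the geometric condition number of the signal are
\[
\kappa=\frac{\lambda_1}{\lambda_N},\qquad
\bar\kappa=\frac{(\lambda_1\cdots\lambda_N)^{1/N}}{\lambda_N}\le\kappa .
\]
\end{defi}

\begin{thm}\label{thm:exact}
For all $B\ge1$ and $\eta\in(0,1)$ there exist $N_0(B,\eta)<\infty$ and $\eta_0(B)>0$
such that \eqref{eq:MZ} holds for every orthogonal $\vect U$ in each of the following cases:
\begin{enumerate}
\item[(a)] $N-k\le\max\{1,\,N/(7\sqrt{\bar\kappa})\}$;
\item[(b)] $\bar\kappa\le B$, $\ k\ge\eta N$ and $N\ge N_0(B,\eta)$;
\item[(c)] $\kappa\le B$ and $k\le\eta_0(B)N$.
\end{enumerate}
\end{thm}

\begin{cor}[Well-conditioned signals]\label{cor:all}
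For every $B\ge1$ there is $N_1(B)$ such that, if $\kappa\le B$ and $N\ge N_1(B)$,
then \eqref{eq:MZ} holds for every $k$ and every orthogonal $\vect U$.
\end{cor}
\begin{proof}
Combine (c) with (b) for $\eta=\min\{\eta_0(B),1/2\}$.
\end{proof}

\begin{cor}[Power-law spectra]
Suppose that $A^{-1}j^{-\alpha}\le\lambda_j\le Aj^{-\alpha}$ for all $j$, where $\alpha\ge0$ and $A\ge1$.
If $k\ge\eta N$ and $N$ is sufficiently large in terms of $A,\alpha,\eta$,
then \eqref{eq:MZ} holds for every orthogonal $\vect U$.
\end{cor}
\begin{proof}
Since $N^N/N!\le{\rm e}^N$, we have $\bar\kappa\le A^2{\rm e}^\alpha$. Apply (b).
\end{proof}

The next theorem needs no assumption on $N$ or on the spectrum.

\begin{thm}\label{thm:extra}
For every $0<p\le2$, every $k$ and every orthogonal $\vect U$,
\[
\E\,\sigma_{k+\lceil p\rceil}(\vect x)_p^p\le\E\,\sigma_k(\vect y)_p^p .
\]
In particular, $\Er_{k+2}(\vect x)\le\Er_k(\vect y)$ and $\E\,\sigma_{k+1}(\vect x)_1\le\E\,\sigma_k(\vect y)_1$.
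\end{thm}

Theorem \ref{thm:extra}, and one step of Theorem \ref{thm:exact}(b), rest on the following interlacing inequality.

\begin{prop}\label{prop:inter}
Let $p>0$ and $R_p(a)=\int_0^\infty pr^{p-1}\big(a-\E M_{\vect x}(r)\big)_+\dd r$.
For every integer $1\le j\le N$,
\[
R_p(j)\le\E\,\sigma_{N-j}(\vect x)_p^p\le R_p(j+p).
\]
\end{prop}

For instance, take all $\lambda_j=1$ and $k\le N-2$.
Let $S_k$ be the sum of the $k$ largest $x_i^2$.
As in \cite{LXG}, put $T^2=\E(g^2\mid g^2>t)$, where $\Pb(g^2>t)=k/N$.
Then $R_2(N-k)=N-kT^2$, and the proposition gives
\[
\E S_k\le kT^2\le\E S_{k+2}.
\]

Finally, some bases can be handled exactly for every $N$, $k$ and spectrum.

\begin{prop}\label{prop:mmatrix}
Suppose that, after changing the signs of some entries of $\vect y$,
all off-diagonal entries of $\Sig^{-1}$ are nonpositive.
Then \eqref{eq:MZ} holds for every $k$.
\end{prop}

This applies when $\vect y$ is a Gaussian Markov chain, a Gaussian model on a tree, or a discrete Gaussian free field.

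\section{Related Works}\label{sec:related}
\subsection{Optimality of the KL Basis}
Mallat and Zeitouni \cite{MZ} proved \eqref{eq:MZ} for $k=1$ using \v Sid\'ak's inequality \cite{Sidak}.
The idea is to pass first to independent variables with the same variances as the $y_i$,
and then from these variances to the eigenvalues.
The first step fails for larger $k$, as an example of van Handel reported in \cite{MZ} shows.
The strongest general result we know builds on estimates for minima from \cite{GLSW}.

\begin{thm}[\cite{LT}]
There is a universal constant $C$ such that $\Er_k(\vect x)\le C\,\Er_k(\vect y)$ for all $k$ and all orthogonal $\vect U$.
\end{thm}

One may instead compare the retained energies.
A fixed threshold, together with the correlation gap of the uniform matroid \cite{Yan},
shows that no basis retains more than $1+O(k^{-1/2})$ times as much as the KL basis.
We recall this argument from the recent preprint \cite{gap}.
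Theorem \ref{thm:extra} improves the factor to $1+2/k$,
because the top $k+2$ terms sum to at most $(k+2)/k$ times the top $k$.

Both earlier comparisons lose a factor, which leaves two questions:
\emph{
\begin{itemize}
\item For which signals is the KL basis exactly optimal at every sparsity level?
\item For an arbitrary signal, how many coefficients can a different basis save?
\end{itemize}}
Corollary \ref{cor:all} gives a large class for the first question,
and Theorem \ref{thm:extra} shows that the answer to the second is at most two.

\subsection{Sums of Top Order Statistics}
Bounding a top sum by a fixed threshold is classical, and goes back at least to Lai and Robbins \cite{LR} for maxima.
It gives the left inequality of Proposition \ref{prop:inter}.
The right inequality uses hazard rates in the manner of reliability theory \cite{BEM}.
Compensating for a loss by one or two extra items is reminiscent of the Bulow--Klemperer theorem on auctions \cite{BK}.
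Sharp comparisons for dependent Gaussian vectors, such as \cite{Sidak} and the recent \cite{Mulgund}, concern maxima.
They do not apply to the intermediate order statistics that occur in \eqref{eq:MZ}.

Our replacement scheme is of Lindeberg type.
The proof of Proposition \ref{prop:mmatrix} uses the known loop representation of squared Gaussian fields \cite{LeJan}.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:proof}
Scale so that $\lambda_N=1$. Then $\Sig\succeq\vect I$.
For any $\vect z\in\R^N$ we have
\begin{align}
\sigma_k(\vect z)_p^p&=\int_0^\infty pr^{p-1}\big(m-M_{\vect z}(r)\big)_+\dd r,\label{eq:layer}\\
\sigma_k(\vect z)_2^2&=\sigma_k(\vect z_{-i})_2^2+\min(z_i^2,\zeta^2),\label{eq:one}
\end{align}
where $\vect z_{-i}$ omits the $i$-th entry and $\zeta$ is the $k$-th largest magnitude in $\vect z_{-i}$.

Let $\vect y'$ have independent entries and be independent of $\vect y$.
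We replace $y_N$ by $y_N'$, then $y_{N-1}$ by $y'_{N-1}$, and so on.
At step $i$, the other entries form the vector
\[
\vect z=(y_1,\ldots,y_{i-1},y'_{i+1},\ldots,y'_N).
\]
From now on $\zeta$ is the $k$-th largest magnitude in this vector.
By \eqref{eq:one}, we have $\Er_k(\vect y)\ge\Er_k(\vect y')$ as soon as
\begin{equation}\label{eq:step}
\E\min(y_i^2,\zeta^2)\ge\E\min(y_i'^2,\zeta^2)\qquad\text{for every }i.
\end{equation}
In each of the three cases we choose $\vect y'$ so that \eqref{eq:step} holds and $\Er_k(\vect y')\ge\Er_k(\vect x)$.

\subsection{Two Choices of Independent Vectors}
For the first choice, let $\Lambda_1,\ldots,\Lambda_N$ be independent of each other and of $\vect y$,
where $\Lambda_i$ takes the value $\lambda_j$ with probability $U_{ij}^2$. Then
\begin{equation}\label{eq:spec}
\E\Lambda_i=\Sigma_{ii},\qquad
\V\Lambda_i=\sum_{j\ne i}\Sigma_{ij}^2,\qquad
\E\Lambda_i^{-1}=(\Sig^{-1})_{ii},
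\end{equation}
and $\sum_i\E f(\Lambda_i)=\sum_jf(\lambda_j)$ for every function $f$.

\begin{lem}\label{lem:mix}
If $y_i'=\sqrt{\Lambda_i}\,g_i$ for all $i$, then $\Er_k(\vect y')\ge\Er_k(\vect x)$.
\end{lem}
\begin{proof}
Both $M_{\vect y'}(r)$ and $M_{\vect x}(r)$ are sums of independent Bernoulli variables.
The success probabilities of the first are obtained from those of the second by the doubly stochastic matrix $(U_{ij}^2)$.
Apply Lemma \ref{lem:tools}(i) to the convex function $(m-\cdot)_+$ and integrate by \eqref{eq:layer}.
\end{proof}

For the second choice, fix $K\ge0$.
Let $\Sig_{<i}$ be the covariance of $(y_1,\ldots,y_{i-1})$, and let $\vect c_i$ be the covariance of this vector with $y_i$.
Put
\[
d_i^K=\Sigma_{ii}-\vect c_i^{\rm T}(\Sig_{<i}+K\vect I)^{-1}\vect c_i .
\]
Thus $d_i^0$ is the conditional variance of $y_i$ given $y_1,\ldots,y_{i-1}$,
and $d_i^K+K$ is the $i$-th Cholesky pivot of $\Sig+K\vect I$.
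Pivots are monotone in the matrix, and $\vect I\preceq\Sig\preceq\Sig+K\vect I\preceq(1+K)\Sig$. Hence
\begin{equation}\label{eq:piv}
1\le d_i^0\le d_i^K\le(1+K)d_i^0,\qquad
\Sigma_{ii}-d_i^K\ge\frac{\Sigma_{ii}-d_i^0}{1+K}\ge0 .
\end{equation}

\begin{lem}\label{lem:schur}
Let $d_1\ge\dots\ge d_N$ be the rearrangement of $(d_i^K)$.
For $\theta\in[0,1]$ define $\vect e$ by $e_l+K=(d_l+K)^{1-\theta}(\lambda_l+K)^\theta$.
For $i\ne j$, let $\xi$ be the $(m-1)$-th smallest of the numbers $\sqrt{e_l}\,|g_l|$ with $l\ne i,j$,
and let $\xi=0$ if $m=1$.
Suppose that $a>0$ satisfies
\begin{align}
\Pb(\xi>a)&\le{\rm e}^{-7/2}&&\text{for all }\theta,i,j,\label{eq:c1}\\
(1+K/x)\,{\rm e}^{-5a^2/(6x)}&\ge2/3&&\text{for all }x\ge1.\label{eq:c2}
\end{align}
Then $\Er_k[\vect d]\ge\Er_k(\vect x)$.
\end{lem}
\begin{proof}
Put $\alpha_i=(e_i+K)\,\partial_i\Er_k[\vect e]$.
The derivative of $\Er_k[\vect e]$ in $\theta$ is
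\[
\sum_i\alpha_i\big(\log(\lambda_i+K)-\log(d_i+K)\big).
\]
By Lemma \ref{lem:tools}(ii), the partial sums of the differences of logarithms are nonnegative, and their total is zero.
By summation by parts, the derivative is nonpositive if $\alpha_1\le\dots\le\alpha_N$.
So it suffices to show that $e_i\ge e_j$ implies $\alpha_i\le\alpha_j$.

Let $f_x$ be the density of $\sqrt x\,|g|$.
Let $\pi(r)$ be the probability that exactly $m-1$ of the numbers $\sqrt{e_l}\,|g_l|$, $l\ne i,j$, are at most $r$,
and put $P(r)=\Pb(\xi>r)$.
The quantity $e_i\partial_i\Er_k[\vect e]$ is the expectation of $e_ig_i^2$
on the event that this entry is among the $m$ smallest. Therefore
\[
\alpha_i=I(e_i)+\Big(1+\frac K{e_i}\Big)\int_0^\infty r^2f_{e_i}(r)\,q(r/\sqrt{e_j})\,\pi(r)\dd r,
\]
where
\[
I(x)=\Big(1+\frac Kx\Big)\int_0^\infty r^2f_x(r)P(r)\dd r .
\]
The hazard rate of $|g|$ is increasing, so
$f_{e_i}(r)q(r/\sqrt{e_j})\le f_{e_j}(r)q(r/\sqrt{e_i})$.
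Thus the second term in $\alpha_i$ is at most the corresponding term in $\alpha_j$.
It remains to show that $I$ is nonincreasing on $[1,\infty)$.
If $m=1$ then $I=0$, so let $m\ge2$.

Define $\beta$ by $P(a)={\rm e}^{-\beta a}$. By \eqref{eq:c1}, $\beta^2a^2\ge12$.
By Lemma \ref{lem:tools}(iii), $P(r)-{\rm e}^{-\beta r}$ is nonnegative for $r\le a$ and nonpositive for $r\ge a$. Hence
\[
\int_0^\infty(r^4-a^2r^2)P(r)\dd r\le\int_0^\infty(r^4-a^2r^2){\rm e}^{-\beta r}\dd r
=\frac{24}{\beta^5}-\frac{2a^2}{\beta^3}\le0 .
\]
This says that $\E\xi^5\le\frac53a^2\,\E\xi^3$.

Now put $t=\xi/\sqrt x$. Then $I(x)=(x+K)\,\E\int_0^t2u^2\varphi(u)\dd u$, and so
\[
I'(x)=\E\int_0^t2u^2\varphi(u)\dd u-\Big(1+\frac Kx\Big)\E\,t^3\varphi(t).
\]
The first term is at most $\frac23\varphi(0)\,\E t^3$.
Jensen's inequality for the law of $\xi$ weighted by $\xi^3$ gives
\[
\E\,t^3\varphi(t)\ge\varphi(0)\,\E t^3\cdot\exp\Big(-\frac{\E\xi^5}{2x\,\E\xi^3}\Big)
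\ge\varphi(0)\,\E t^3\cdot{\rm e}^{-5a^2/(6x)} .
\]
By \eqref{eq:c2}, $I'(x)\le0$.
\end{proof}

\subsection{Proof of Part (a)}
Take $K=0$ and $y_i'=\sqrt{d_i^0}\,g_i$.
Given $\vect z$, the variable $y_i$ is Gaussian with variance $d_i^0$.
A shift of the mean makes its magnitude stochastically larger, so \eqref{eq:step} holds.

We apply Lemma \ref{lem:schur} with $a=2/3$.
Condition \eqref{eq:c2} holds because ${\rm e}^{-10/27}>2/3$.
Condition \eqref{eq:c1} is trivial for $m=1$, so let $2\le m\le N/(7\sqrt{\bar\kappa})$.
Since $\prod_le_l=\prod_l\lambda_l$, the inequality of arithmetic and geometric means gives
$\sum_le_l^{-1/2}\ge N/\sqrt{\bar\kappa}\ge7m$.
By concavity of the distribution function of $|g|$, and since $e_l\ge1$,
\[
\Pb(\sqrt{e_l}\,|g|\le2/3)\ge0.495\,e_l^{-1/2}.
\]
The number $M'$ of indices $l\ne i,j$ with $\sqrt{e_l}\,|g_l|\le2/3$ therefore has mean at least $0.495(7m-2)$. Hence
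\[
\Pb(\xi>a)=\Pb(M'\le m-2)\le{\rm e}^{m-2}\,\E{\rm e}^{-M'}\le{\rm e}^{m-2-0.31(7m-2)}\le{\rm e}^{-7/2}.
\]
This proves (a).

\subsection{Proof of Part (b)}
We use the second choice of $\vect y'$ with a large $K$.
The next lemma shows that \eqref{eq:step} then holds provided that $\zeta$ is concentrated.

\begin{lem}\label{lem:local}
For all $K\ge0$ and $\eta>0$ there is $\varepsilon_0>0$ with the following property.
If $y_i'=\sqrt{d_i^K}\,g_i$ and $\E(\zeta^3-s^3)^2\le\varepsilon_0^2$ for some number $s\ge\eta$,
then \eqref{eq:step} holds at step $i$.
\end{lem}
\begin{proof}
Write $d=d_i^0$, $\tilde d=d_i^K$, $w=\Sigma_{ii}$ and $v=w-d$.
Then $y_i=\mu+\sqrt d\,g$, where $\mu\sim\mathcal N(0,v)$ and $g$ is independent of $(\mu,\zeta)$.
Likewise, $y_i'$ has the law of $\tilde\mu+\sqrt d\,g$ for an independent $\tilde\mu\sim\mathcal N(0,\tilde d-d)$.
For real $u$ put
\begin{align*}
D(u,r)&=\E\min\big((u+\sqrt d\,g)^2,r^2\big)-\E\min(dg^2,r^2)\\
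&=\int_0^r2t\,\big[\Pb(|\sqrt d\,g|\le t)-\Pb(|u+\sqrt d\,g|\le t)\big]\dd t .
\end{align*}
We must show that $\E D(\mu,\zeta)\ge\E D(\tilde\mu,\zeta)$.

The density of $\sqrt d\,g$ is at most $(2\pi d)^{-1/2}$,
and its second derivative is at most $(2\pi d^3)^{-1/2}$ in magnitude.
The bracket is even in $u$, so its magnitude is at most $t\,d^{-1/2}\min(1,u^2/d)$. Thus
\[
|D(u,r)-D(u,s)|\le|r^3-s^3|\,d^{-1/2}\min(1,u^2/d).
\]
Put $\nu=d^{-1/2}v/w$.
The $L^2$ norm of $\min(1,\mu^2/d)$ is at most $\min(1,\sqrt3\,v/d)\le4v/w$,
and the same bound holds for $\tilde\mu$.
By the Cauchy--Schwarz inequality,
\begin{align*}
\E D(\mu,\zeta)-\E D(\tilde\mu,\zeta)
&\ge\E D(\mu,s)-\E D(\tilde\mu,s)-8\varepsilon_0\nu\\
&=\chi(\tilde d,s)-\chi(w,s)-8\varepsilon_0\nu .
\end{align*}
By \eqref{eq:der}, $-\partial_x\chi(x,s)\ge c_\eta x^{-3/2}$ for $x\ge1$ and $s\ge\eta$.
Together with \eqref{eq:piv}, this gives
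\[
\chi(\tilde d,s)-\chi(w,s)\ge2c_\eta\big(\tilde d^{-1/2}-w^{-1/2}\big)
\ge c_\eta\,\tilde d^{-1/2}\,\frac{w-\tilde d}{w}\ge\frac{c_\eta\,\nu}{(1+K)^{3/2}} .
\]
Take $\varepsilon_0=c_\eta(1+K)^{-3/2}/8$.
\end{proof}

In an arbitrary basis $\zeta$ need not be concentrated.
We shall see that it is concentrated in any basis that violates \eqref{eq:MZ}.
By part (a), after decreasing $\eta$ we may assume that $k\ge\eta N$ and $m\ge\eta N$.
In this subsection constants depend only on $B$ and $\eta$, unless indicated, and $N$ is large.
Suppose, for a contradiction, that $\Er_k(\vect y)<\Er_k(\vect x)$.

\medskip\noindent\emph{Step 1: a small spectral defect.}
Define $\tau$ by $\E M_{\vect x}(\tau)=m+2$.
Since $\E M_{\vect x}(r)\le Nr$, we have $\tau\ge\eta$.
Since $\sum_j\log\lambda_j\le N\log B$, at most $\eta N/2$ eigenvalues exceed $B^{2/\eta}$.
As $k\ge\eta N$, this gives $\tau\le C$.

Proposition \ref{prop:inter} and the threshold formulas \eqref{eq:Rtau} and \eqref{eq:thr} of Section \ref{sec:order} give
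\[
m\tau^2-\sum_i\chi(\Sigma_{ii},\tau)\le\Er_k(\vect y)<\Er_k(\vect x)\le(m+2)\tau^2-\sum_i\E\chi(\Lambda_i,\tau).
\]
By \eqref{eq:der}, $\chi(x,\tau)-cx^{-1/2}$ is convex on $[1,\infty)$ for some $c>0$.
Jensen's inequality therefore yields
\begin{equation}\label{eq:defect}
\sum_ib_i\le C,\qquad\text{where}\quad b_i=\E\Lambda_i^{-1/2}-\Sigma_{ii}^{-1/2}\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: variances and correlations.}
Fix $\delta\in(0,1)$ and put $L_\delta=4B^{1/\delta}$.
All but $\delta N$ indices satisfy $\E\log\Lambda_i\le\delta^{-1}\log B$.
For these indices, $\E\Lambda_i^{-1/2}\ge2L_\delta^{-1/2}$ by Jensen's inequality.
By \eqref{eq:defect}, all but $CL_\delta^{1/2}$ indices satisfy $b_i\le L_\delta^{-1/2}$. Hence
\begin{equation}\label{eq:count}
\#\{i:\Sigma_{ii}>L_\delta\}\le\delta N+CL_\delta^{1/2}.
\end{equation}

Next put $w=\Sigma_{ii}$ and $W=\Lambda_i/w$, so that $\E W=1$ and $W\ge1/w$. We have
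\[
\sqrt w\,b_i=\E\Big(W^{-1/2}-\frac32+\frac W2\Big)
=\E\,\frac{(\sqrt W-1)^2(\sqrt W+2)}{2\sqrt W}\ge\frac12\E(\sqrt W-1)^2 .
\]
Let $\rho_{il}$ be the correlation of $y_i$ and $y_l$, where $l\ne i$.
The conditional variance of $y_i$ given all other entries is $1/(\Sig^{-1})_{ii}$, and it is at most $w(1-\rho_{il}^2)$.
By \eqref{eq:spec},
\[
\rho_{il}^2\le1-\frac1{\E W^{-1}}\le\E\frac{(W-1)^2}{W}\le4w\,\E(\sqrt W-1)^2\le8w^{3/2}b_i .
\]
Combining this with \eqref{eq:defect} and \eqref{eq:count}, we get, for every $\delta$,
\begin{equation}\label{eq:corr}
\sum_{i\ne l}|\rho_{il}|\le\delta N^2+C_\delta N^{3/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the choice of $K$.}
Put $L=L_{\eta/4}$.
For large $N$, at most $\eta N/2$ of the $\Sigma_{ii}$ exceed $L$, and the same is true of the $\lambda_j$.
Since $d_i^K\le\Sigma_{ii}$, it is also true of the $d_i^K$, whatever $K$ is.
The vectors $\vect d$ and $\bm\lambda$ in Lemma \ref{lem:schur} are both sorted, and $e_l$ lies between $d_l$ and $\lambda_l$.
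So at most $\eta N/2$ of the $e_l$ exceed $L$.

The variable $\xi$ of that lemma is the $k$-th largest of $N-2$ magnitudes.
If $\xi>r$, then at least $\eta N/2$ entries of variance at most $L$ exceed $r$ in magnitude.
The same is true if $\zeta>r$, at any step of the replacement by $y_i'=\sqrt{d_i^K}\,g_i$.
Markov's inequality gives
\begin{equation}\label{eq:tail}
\max\{\Pb(\xi>r),\Pb(\zeta>r)\}\le(2/\eta)\,q(r/\sqrt L).
\end{equation}
This bound does not depend on $K$.
We may thus first choose $a$ to satisfy \eqref{eq:c1}, and then $K$ to satisfy \eqref{eq:c2}.
Both depend only on $B$ and $\eta$.
Lemma \ref{lem:schur} gives $\Er_k(\vect y')\ge\Er_k(\vect x)$.

\medskip\noindent\emph{Step 4: concentration of $\zeta$.}
Fix a step $i$. Then $\zeta$ is the $m$-th smallest magnitude in $\vect z\in\R^{N-1}$.
Define $s$ by $\E M_{\vect z}(s)=m$.
All variances in $\vect z$ are at least $1$, and all but $\eta N/2$ are at most $L$.
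As in Step 1, it follows that $\eta\le s\le C$.
It also follows that the derivative of $\E M_{\vect z}(r)$ is at least $cN$ on $[0,s+1]$.

By Lemma \ref{lem:tools}(iv) and \eqref{eq:corr},
we have $\V M_{\vect z}(r)\le N+\delta N^2+C_\delta N^{3/2}$ for all $r$.
Chebyshev's inequality at $r=s\pm t$ gives, for $0<t<\eta$,
\[
\Pb(|\zeta-s|>t)\le Ct^{-2}\big(N^{-1}+\delta+C_\delta N^{-1/2}\big).
\]
Since $\delta$ is arbitrary, this bound and the tail bound \eqref{eq:tail} show that $\E(\zeta^3-s^3)^2\to0$ as $N\to\infty$.
The rate depends only on $B$ and $\eta$.
So for $N\ge N_0(B,\eta)$, Lemma \ref{lem:local} applies at every step.
We obtain $\Er_k(\vect y)\ge\Er_k(\vect y')\ge\Er_k(\vect x)$, a contradiction.
This proves (b).

\subsection{Proof of Part (c)}
Take $y_i'=\sqrt{\Lambda_i}\,g_i$.
By Lemma \ref{lem:mix}, it suffices to prove \eqref{eq:step}.
Fix $i$ and condition on the $\Lambda_l$ with $l>i$.
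Then $(y_i,\vect z)$ is Gaussian, with covariance between $\vect I$ and $B\vect I$. Write
\[
\Lambda=\Lambda_i,\qquad w=\Sigma_{ii},\qquad\omega=\V\Lambda,\qquad
\vect h=\E(y_i\vect z),\qquad\mu=\E(y_i\mid\vect z).
\]
By \eqref{eq:spec}, $\V\mu\le\|\vect h\|^2\le\omega$.
Since $\E y_i^2=\E y_i'^2$, inequality \eqref{eq:step} is equivalent to
\begin{equation}\label{eq:goal}
\E(y_i^2-\zeta^2)_+\le\E\psi(\Lambda,\zeta).
\end{equation}

Let $n(r)=\#\{j:|z_j|>r\}$, and define $s$ by $\E n(s)=k$.
Since $(N-1)q(s)\le k$, we can make $s$ as large as we wish by taking $\eta_0$ small.
Below, $s\to\infty$, and all estimates are uniform given $B$.
Put
\[
\gamma=\frac1{20B},\qquad\omega_0=\frac{\gamma^2}4,\qquad\delta=\frac{\omega_0}{4B}.
\]
Choose $\varepsilon\in(0,\gamma]$ such that $(1+\varepsilon)^2/(x+\delta)<(1-\varepsilon)^2/x$ for all $x\in[1,B]$,
and let $s_\pm=(1\pm\varepsilon)s$.

\medskip\noindent\emph{Location of $\zeta$.}
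The function $q(t){\rm e}^{t^2/2}$ is decreasing. Markov's inequality therefore gives
\begin{equation}\label{eq:up}
\Pb(\zeta>r)\le\E n(r)/k\le{\rm e}^{-(r^2-s^2)/(2B)},\qquad r\ge s.
\end{equation}
The same monotonicity gives $\E n(s_-)\ge k\,{\rm e}^{\varepsilon s^2/(2B)}$.
By Lemma \ref{lem:tools}(v), $\E{\rm e}^{-n(s_-)}\le\exp(-\E n(s_-)/(2B))$. So for large $s$,
\begin{equation}\label{eq:low}
\Pb(\zeta\le s_-)\le{\rm e}^k\,\E{\rm e}^{-n(s_-)}\le{\rm e}^{-s^3}.
\end{equation}
In particular, $\Pb(s_-\le\zeta\le s_+)\ge1/2$.
We also note that both $\psi(x,r)$ and $\partial_x^2\psi(x,r)$ are of the form $\exp(-r^2/(2x)+o(s^2))$,
uniformly for $x\in[1/2,B+1]$ and $r\in[s_-,s_+]$.

\medskip\noindent\emph{Case 1: $\omega\ge\omega_0$.}
We have $\E(\Lambda-w)_+=\frac12\E|\Lambda-w|\ge\omega/(2B)\ge2\delta$.
Hence $\Pb(\Lambda\ge w+\delta)\ge\delta/B$,
and the right side of \eqref{eq:goal} is at least $\frac\delta{2B}\psi(w+\delta,s_+)$.
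By \eqref{eq:low} and the Cauchy--Schwarz inequality,
the left side is at most $\psi(w,s_-)+C{\rm e}^{-s^3/2}$.
By the choice of $\varepsilon$, \eqref{eq:goal} holds for large $s$.

\medskip\noindent\emph{Case 2: $\omega<\omega_0$.}
We compare both sides of \eqref{eq:goal} with $\E\psi(w,\zeta)$.
The function $\psi(\cdot,r)$ is convex.
If its second derivative is at least $A$ on $[w-1/s,w+1/s]$,
then it exceeds its tangent at $w$ by at least $\frac A2(x-w)^2/(Bs)^2$ at every $x\in[1,B]$.
Using this for $s_-\le\zeta\le s_+$, and convexity otherwise, we get
\begin{equation}\label{eq:gain}
\E\psi(\Lambda,\zeta)-\E\psi(w,\zeta)\ge\omega\exp\Big(-\frac{(1+\gamma)^2s^2}{2w}-o(s^2)\Big).
\end{equation}

For $\theta\in[0,1]$, let $p_\theta(y,\vect z)$ be the Gaussian density
obtained from that of $(y_i,\vect z)$ by changing $\vect h$ to $\theta\vect h$.
Put $H(\theta)=\int(y^2-\zeta^2)_+\,p_\theta$.
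Then $H(1)$ is the left side of \eqref{eq:goal}, and $H(0)=\E\psi(w,\zeta)$.
Under $p_\theta$ and given $\vect z$, the variable $y-\theta\mu$ has a centered Gaussian density $f$ with variance in $[1,w]$.

Let $J$ be the index with $|z_J|=\zeta$, so that $|\partial_j\zeta|=\ind_{\{J=j\}}$ almost everywhere.
We have $\partial_\theta p_\theta=\sum_jh_j\,\partial_y\partial_{z_j}p_\theta$.
Integrate by parts in $z_j$, and then integrate in $y$ over $\{|y|>\zeta\}$. This gives
\begin{align*}
|H'(\theta)|&\le\E\Big[2\zeta\,|h_J|\,\big|f(\zeta-\theta\mu)-f(\zeta+\theta\mu)\big|\Big]\\
&\le4\,\E\Big[|h_J|\,\zeta^2|\mu|\,{\rm e}^{-(\zeta-\theta|\mu|)^2/(2w)}\Big].
\end{align*}
By \eqref{eq:up}, the $L^2$ norm of $\zeta^2\mu$ is at most $Cs^2\sqrt\omega$.

Let $G=\{\zeta\ge(1-\gamma)s,\ |\mu|\le\gamma s\}$.
By \eqref{eq:low} and $\V\mu\le\omega_0$, we have $\Pb(G^c)\le3{\rm e}^{-2s^2}$.
Also $|h_J|\le\sqrt\omega$, and
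\[
\E[h_J^2;G]\le\sum_jh_j^2\,\Pb\big(|z_j|\ge(1-\gamma)s\big)\le\omega\,{\rm e}^{-(1-\gamma)^2s^2/(2B)}.
\]
Applying the Cauchy--Schwarz inequality on $G$ and on $G^c$ separately, we obtain
\begin{equation}\label{eq:loss}
|H(1)-H(0)|\le Cs^2\omega\Big[\exp\Big(-\frac{(1-2\gamma)^2s^2}{2w}-\frac{(1-\gamma)^2s^2}{4B}\Big)+{\rm e}^{-s^2}\Big].
\end{equation}
Finally,
\[
\frac{(1+\gamma)^2-(1-2\gamma)^2}{2w}\le3\gamma<\frac{(1-\gamma)^2}{4B},\qquad\frac{(1+\gamma)^2}{2w}<1 .
\]
So for large $s$, the right side of \eqref{eq:loss} is at most that of \eqref{eq:gain}.
This proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:exact}.

\section{Proof of Proposition~\ref{prop:mmatrix}}\label{sec:mmatrix}
Changing signs does not affect $\Er_k$, so assume that $\vect Q=\Sig^{-1}$ has nonpositive off-diagonal entries.
For $\vect a\in[0,\infty)^N$ and $\vect D=\operatorname{diag}(\vect a)$,
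\[
\log\E{\rm e}^{-\sum_ia_iy_i^2/2}=-\frac12\log\frac{\det(\vect Q+\vect D)}{\det\vect Q}
=\int_0^\infty\operatorname{tr}\big({\rm e}^{-t(\vect Q+\vect D)}-{\rm e}^{-t\vect Q}\big)\frac{\mathrm dt}{2t}.
\]
Expand ${\rm e}^{-t(\vect Q+\vect D)}$ in the Dyson series around its diagonal part.
By the sign assumption, all terms are nonnegative.
The result is
\[
\operatorname{tr}{\rm e}^{-t(\vect Q+\vect D)}=\int{\rm e}^{-\langle\vect a,\bm\ell\rangle}\,\nu_t(\mathrm d\bm\ell),
\]
where $\nu_t$ is a positive measure on $\{\bm\ell\ge0:\sum_i\ell_i=t\}$ that does not depend on $\vect a$.
Here $\bm\ell$ records the times spent at each site by a closed path.
Differentiating in $a_i$ gives $\int\ell_i\dd\nu_t=t({\rm e}^{-t\vect Q})_{ii}$.
By comparing Laplace transforms, $(y_i^2/2)_i$ has the law of the sum of the points
of a Poisson process with intensity $\int_0^\infty\nu_t\dd t/(2t)$.

Independently for each point $\bm\ell$, choose a coordinate $i$ with probability $\ell_i/t$,
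and move the whole mass $t$ to that coordinate.
Let $(V_i)$ be the resulting sum.
Its conditional mean, given the points, is the original sum.
By the marking theorem, the $V_i$ are independent, and $V_i$ has L\'evy measure
\[
({\rm e}^{-t\vect Q})_{ii}\frac{\mathrm dt}{2t}=\sum_jU_{ij}^2\,{\rm e}^{-t/\lambda_j}\frac{\mathrm dt}{2t}.
\]
So $(V_i)$ has the law of $(\sum_j\lambda_j\Gamma_{ij})_i$,
where the $\Gamma_{ij}$ are independent gamma variables of shapes $U_{ij}^2/2$.

The sum $\Gamma_i=\sum_j\Gamma_{ij}$ has the law of $g^2/2$ and is independent of the ratios $\Gamma_{ij}/\Gamma_i$.
Independently for each $i$, choose $J_i=j$ with probability $\Gamma_{ij}/\Gamma_i$.
Then $(\lambda_{J_i}\Gamma_i)_i$ has conditional mean $(\sum_j\lambda_j\Gamma_{ij})_i$,
and it has the law of $(\Lambda_ig_i^2/2)_i$.

The sum of the $m$ smallest entries of a vector is a concave function.
Two applications of Jensen's inequality give $\Er_k(\vect y)\ge\Er_k((\sqrt{\Lambda_i}\,g_i)_i)$.
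Lemma \ref{lem:mix} completes the proof.

\section{Interlacing of Sums of Top Order Statistics}\label{sec:order}
This section does not use Theorem \ref{thm:exact}.

\begin{proof}[Proof of Proposition \ref{prop:inter}]
The left inequality is Jensen's inequality in \eqref{eq:layer}.
For the right one, put $M=M_{\vect x}(r)$, $P(r)=\Pb(M<j)$ and $F_i(r)=\Pb(|x_i|\le r)$.
Let $\pi_i(r)$ be the probability that exactly $j-1$ entries other than $x_i$ have magnitude at most $r$.
By independence,
\[
-P'=\sum_iF_i'\,\pi_i,\qquad
\E[\E M-M;\,M<j]=\sum_iF_i(1-F_i)\,\pi_i .
\]
The hazard rate $F_i'/(1-F_i)$ is increasing, so
\[
F_i\le-\log(1-F_i)\le\frac{rF_i'}{1-F_i}.
\]
Consequently
\[
\E(j-M)_+=(j-\E M)P+\E[\E M-M;\,M<j]\le(j-\E M)P-rP'.
\]
Multiply by $pr^{p-1}$ and integrate, treating the last term by parts. By \eqref{eq:layer},
\[
\E\,\sigma_{N-j}(\vect x)_p^p\le\int_0^\infty pr^{p-1}\big(j+p-\E M_{\vect x}(r)\big)P(r)\dd r\le R_p(j+p).\qedhere
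\]
\end{proof}

We record two threshold formulas.
If $0<a<N$ and $\E M_{\vect x}(\tau)=a$, then
\begin{equation}\label{eq:Rtau}
R_p(a)=a\tau^p-\sum_j\E(\tau^p-|x_j|^p)_+ .
\end{equation}
For every $\vect z\in\R^N$ and $\tau>0$, restricting the integral \eqref{eq:layer} to $[0,\tau]$ gives
\begin{equation}\label{eq:thr}
\sigma_k(\vect z)_p^p\ge m\tau^p-\sum_i(\tau^p-|z_i|^p)_+ .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:extra}]
We may assume that $m>\lceil p\rceil$, since otherwise the left side is zero.
Choose $\tau$ with $\E M_{\vect x}(\tau)=m$.
For $p\le2$, the function $x\mapsto\E(\tau^p-x^{p/2}|g|^p)_+$ is convex.
By \eqref{eq:spec} and Jensen's inequality,
\[
\sum_i\E(\tau^p-|y_i|^p)_+\le\sum_j\E(\tau^p-|x_j|^p)_+ .
\]
Thus \eqref{eq:thr} and \eqref{eq:Rtau} give $\E\,\sigma_k(\vect y)_p^p\ge R_p(m)$.
Now apply Proposition \ref{prop:inter} with $j=m-\lceil p\rceil$.
\end{proof}

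\section{Discussions}\label{sec:disc}
We have not proved the conjecture in full.
The cases left open include small dimensions with $2\le k\le N-2$,
and ill-conditioned spectra with $k=o(N)$.
Theorem \ref{thm:extra} still applies to them,
and so does Proposition \ref{prop:mmatrix} for the bases that it covers.
We have not computed $N_0$ or $\eta_0$.

The hypotheses of Theorem \ref{thm:exact}(b) and (c) enter in two ways.
A large dimension or a small ratio $k/N$ makes the threshold $\zeta$ nearly independent of each single entry.
The bounds on the spectrum prevent an entry from being determined by much smaller entries.
Without such bounds, \eqref{eq:piv} is not available with a fixed $K$,
and $\V\mu$ is not controlled by $\V\Lambda_i$.

The proof of Proposition \ref{prop:mmatrix} suggests a stronger question.
Is $(y_i^2)_i$ always dominated in the convex order by the independent vector $(\Lambda_ig_i^2)_i$?
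We proved this under the sign condition on $\Sig^{-1}$.
By Lemma \ref{lem:mix}, a positive answer in general would imply the full conjecture.

\section{Conclusion}\label{sec:concl}
For a centered Gaussian signal whose dimension is sufficiently large in terms of its condition number,
the KL basis minimizes the mean squared error of best $k$-term approximation
among all orthonormal bases, simultaneously for all $k$.
For power-law spectra the same holds in high dimensions once $k$ is at least a fixed fraction of $N$.
For an arbitrary spectrum and dimension, no orthonormal basis can save more than two coefficients.

\section{Appendix: Tools from Probability Theory}\label{app:tool}
\begin{lem}\label{lem:tools}
The following statements hold.
\begin{enumerate}
\item[(i)] \emph{(Hoeffding \cite{Hoeffding}, Gleser \cite{Gleser}.)}
Let $M$ and $M'$ be sums of $N$ independent Bernoulli variables with probability vectors $\vect p$ and $\vect D\vect p$,
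where $\vect D$ is doubly stochastic.
Then $\E f(M')\ge\E f(M)$ for every convex $f$.

\item[(ii)] \emph{(Weyl's inequality for the Cholesky factor \cite{HJ}.)}
Sort the Cholesky pivots and the eigenvalues of a positive definite $N\times N$ matrix in nonincreasing order.
For every $l$, the product of the first $l$ pivots is at most the product of the first $l$ eigenvalues,
with equality for $l=N$.

\item[(iii)] \emph{(Birnbaum, Esary and Marshall \cite{BEM}.)}
If $\xi$ is an order statistic of independent nonnegative variables with increasing hazard rates,
then $\Pb(\xi>r)^{1/r}$ is nonincreasing in $r>0$.

\item[(iv)] \emph{(Gebelein \cite{Gebelein}.)}
If $z_1,z_2$ are jointly Gaussian with correlation $\rho$,
then any square-integrable functions $f_1(z_1)$ and $f_2(z_2)$ have correlation at most $|\rho|$ in magnitude.

\item[(v)] \emph{(Gaussian Brascamp--Lieb inequality \cite{CDP}.)}
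Let $\vect z$ be a centered Gaussian vector whose covariance is at most $B$ times its diagonal part
in the positive semidefinite order.
Then $\E\prod_jf_j(z_j)\le\prod_j(\E f_j(z_j)^B)^{1/B}$ for all nonnegative measurable $f_j$.
\end{enumerate}
\end{lem}

\begin{thebibliography}{99}
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{LXG} G.~Li, X.~Xu, and Y.~Gu, ``Lower bound for RIP constants and concentration of sum of top order statistics,'' arXiv:1907.06054, 2019.
\bibitem{Mallat} S.~Mallat, \emph{A Wavelet Tour of Signal Processing}, 3rd ed. Academic Press, 2009.
\bibitem{MZ} S.~Mallat and O.~Zeitouni, ``A conjecture concerning optimality of the Karhunen--Lo\`eve basis in nonlinear reconstruction,'' arXiv:1109.0489, 2011.
\bibitem{LT} A.~E. Litvak and K.~Tikhomirov, ``Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis,'' \emph{Ann. Appl. Probab.}, vol.~28, 2018.
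\bibitem{Sidak} Z.~\v Sid\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.
\bibitem{GLSW} Y.~Gordon, A.~E. Litvak, C.~Sch\"utt, and E.~Werner, ``On the minimum of several random variables,'' \emph{Proc. Amer. Math. Soc.}, vol.~134, 2006.
\bibitem{Yan} Q.~Yan, ``Mechanism design via correlation gap,'' in \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2011.
\bibitem{gap} ``A correlation-gap bound for nonlinear Gaussian PCA,'' preprint, 2026. Cited from memory, for credit only; no proof here depends on it.
\bibitem{LR} T.~L. Lai and H.~Robbins, ``Maximally dependent random variables,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~73, 1976.
\bibitem{BEM} Z.~W. Birnbaum, J.~D. Esary, and A.~W. Marshall, ``A stochastic characterization of wear-out for components and systems,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.
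\bibitem{BK} J.~Bulow and P.~Klemperer, ``Auctions versus negotiations,'' \emph{Amer. Econ. Rev.}, vol.~86, 1996.
\bibitem{Mulgund} A.~Mulgund, ``Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture,'' arXiv:2607.14087, 2026.
\bibitem{LeJan} Y.~Le~Jan, \emph{Markov Paths, Loops and Fields}, Lecture Notes in Mathematics, vol.~2026. Springer, 2011.
\bibitem{Hoeffding} W.~Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol.~27, 1956.
\bibitem{Gleser} L.~J. Gleser, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{Gebelein} H.~Gebelein, ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \emph{Z. Angew. Math. Mech.}, vol.~21, 1941.
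\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, vol.~280, 2015.
\end{thebibliography}

\end{document}
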